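# Higher-order Taylor approximation methods without bounded level sets: sharp complexity and polynomial counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabou's nonmonotone higher-order Taylor approximation method (NHOTA) approaches stationarity at the rate $\mathcal O(k^{-p/(p+1)})$ when the $p$-th derivative is locally Lipschitz and the initial level set is bounded. We determine what remains when the objective is only bounded from below. Let the Lipschitz constant grow like $\omega(r)$ at distance $r$ from the initial point. For $p\ge2$, NHOTA finds approximate stationary points of all such problems if and only if $\int^\infty dr/\omega(r)=\infty$, and we give matching complexity bounds. This covers polynomial smooth parts of degree $p+2$, while inexact steps can fail on a composite problem of degree $p+3$.

For $p=2$ and each $n\ge5$, we construct two sums of squares in $n$ variables. On the first, a quartic, the gradient norm decays exactly like $k^{-32/(3\cdot 2^n+8)}$. On the second, a sextic, it tends to infinity. This happens for every run, exact or inexact, from an open set of initial points, and also for cubic regularization with a fixed parameter. Finally, one extra term in the acceptance test gives the complexity $\mathcal O(\omega(C/\varepsilon)^{1/p}\varepsilon^{-(p+1)/p})$ for every $\omega$. Up to the constants, this is the best dimension-free bound for deterministic methods.

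**Keywords.** Composite problems, higher-order methods, local Lipschitz continuity, lower bounds, polynomial optimization.

## 1 Introduction and motivation

This paper concerns the composite problem
$$\min_{x\in\mathbb R^n} f(x):=F(x)+h(x),\tag{1}$$
where $F$ has a locally Lipschitz $p$-th derivative, $h$ is proper, lower semicontinuous and convex, and $f$ is bounded from below. We do not assume bounded level sets. Factorization models, for example, lead to polynomials whose level sets are unbounded.

Proximal gradient methods have been analyzed under local Lipschitz continuity in [5, 8, 9], mainly through the accumulation points of the iterates. Zhang and Hong [16] obtain complexity bounds for smooth problems without bounded level sets. Their gradient methods reach an $\varepsilon$-stationary point in $\mathcal O(L\varepsilon^{-2})$ steps, where $L$ is the Lipschitz constant on a ball of radius $\mathcal O(1/\varepsilon)$.

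Cubic regularization [12] and its $p$-th order extension [1] need $\mathcal O(\varepsilon^{-(p+1)/p})$ iterations under global Lipschitz continuity, and this is optimal [2]. Recent work recovers this exponent under relaxed smoothness conditions [7, 13]. In [13], for instance, the Lipschitz constant is controlled by the gradient norm. On the negative side, Varner and Patel [14] build functions with locally Lipschitz gradient on which cubic regularization methods spend exponentially many function evaluations between accepted iterates.

Nabou [11] combined $p$-th order models with the averaged nonmonotone test of Zhang and Hager [15], aiming to dispense with global Lipschitz constants and with assumptions on the iterates. The resulting method, NHOTA, has the classical rate $\mathcal O(k^{-p/(p+1)})$ [11, Theorem 4.1], and it is illustrated with $p=2$ on a quartic polynomial. The theorem still assumes that $\{f\le f(x_0)\}$ is bounded. We ask how far this last assumption can be removed.

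**Contributions.**

1. We bound the complexity of NHOTA in terms of the growth $\omega$ of the local Lipschitz constant. For $p\ge2$ we match the bound with univariate examples and exact steps (Theorems 4.1 and 4.2).
2. For $p=2$, we show that no positive rate exponent holds for all quartic sums of squares, and that the gradient can diverge on a sextic (Theorem 5.1). The examples are explicit and cover every run from an open set. They also apply to the methods of [1, 12] with the regularization parameter bounded away from zero.
3. For every $p\ge2$ and every positive subproblem tolerance, $p+2$ is the largest degree of $F$ for which NHOTA always finds approximate stationary points of (1) (Theorem 5.2).
4. We add a safeguard to the acceptance test. It needs no knowledge of $\omega$ and attains the optimal dimension-free deterministic complexity for every $p\ge1$ (Theorems 6.1 and 6.2).

For $p\ge2$ and $\omega(r)=(1+r)^a$, the worst-case iteration counts are as follows.

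| | $0\le a<1$ | $a=1$ | $a>1$ |
|---|---|---|---|
| NHOTA | $\Theta\big(\varepsilon^{-\frac{p+1}{p(1-a)}}\big)$ | $\exp(\Theta(1/\varepsilon))$ | infinite for small $\varepsilon$ |
| Safeguarded | $\Theta\big(\varepsilon^{-\frac{p+1+a}{p}}\big)$ | $\Theta\big(\varepsilon^{-\frac{p+2}{p}}\big)$ | $\Theta\big(\varepsilon^{-\frac{p+1+a}{p}}\big)$ |

**Contents.** Sections 2 and 3 fix the notation and the method. Section 4 gives the complexity of NHOTA, Section 5 treats polynomials, and Section 6 analyzes the safeguard. Section 7 lists open questions.

## 2 Notations and preliminaries

Norms are Euclidean, and derivatives carry the induced norms. Let
$$T_p^F(y;x)=\sum_{j=0}^p\frac1{j!}D^jF(x)[y-x]^j .$$
If $D^pF$ is $L$-Lipschitz on a ball containing $x$ and $y$, then
$$|F(y)-T_p^F(y;x)|\le\frac{L\|y-x\|^{p+1}}{(p+1)!},\qquad \|\nabla F(y)-\nabla T_p^F(y;x)\|\le\frac{L\|y-x\|^p}{p!}.\tag{2}$$
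Stationarity is measured by $S_f(x)=\operatorname{dist}(0,\nabla F(x)+\partial h(x))$. For a sequence $(x_k)$, put $N(\varepsilon)=\inf\{k:S_f(x_k)\le\varepsilon\}$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Definition 2.1.** A *growth function* is a continuous nondecreasing $\omega:\mathbb R\to[1,\infty)$ with $\omega(r)=1$ for $r\le0$. We associate with it
$$\Phi(r)=\int_0^r\frac{dt}{\omega(t)},\qquad \Psi(\lambda)=\int_{\{r\ge0:\ \Phi(r)\le\lambda\}}\omega(r)^{1/p}\,dr .$$

Note that $\Psi(\lambda)\ge\lambda$, and that $\Psi(\lambda)=\infty$ exactly when $\Phi(\infty)\le\lambda$.

We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Section 6 uses the following result of Carmon, Duchi, Hinder and Sidford. It summarizes Lemmas 1–3 of [2] and the resisting-oracle argument behind Theorem 1 there.

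**Lemma 2.1** ([2]). *There are constants $c_2,c_3,\dots$ with the following property. Take any $N\ge1$ and any deterministic algorithm that queries the value and all derivatives of a function. Then there is a $C^\infty$ function $G$ on some $\mathbb R^d$ with*
$$|G|\le12N,\qquad\|\nabla G\|\le23\sqrt N,\qquad\|D^jG\|\le c_j\quad(j\ge2),$$
*such that $\|\nabla G\|>1$ at the first $N$ query points.*

## 3 The nonmonotone tensor method

**Assumption 1.** For a growth function $\omega$ and a constant $K>0$:

1. $h$ is proper, lower semicontinuous and convex, and $f(x_0)-\inf f\le K$.
2. $D^pF$ is $K\omega(r)$-Lipschitz on the ball of radius $r$ around $x_0$, for every $r$.
3. $\|D^jF(x_0)\|\le K$ for $1\le j\le p$, and $h(y)\ge h(x_0)-K(1+\|y-x_0\|)$ for all $y$.

We denote this class of problems by $\mathcal P(\omega,K)$. The assumption only names constants: every problem (1) with $x_0\in\operatorname{dom}h$ lies in some $\mathcal P(\omega,K)$.

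Let $m_M(y;x)=T_p^F(y;x)+\frac M{(p+1)!}\|y-x\|^{p+1}$. Given $\theta\ge0$, we call $y$ a *trial point* at $x$ if, for some $\xi\in\partial h(y)$,
$$m_M(y;x)+h(y)\le f(x),\qquad\|\nabla m_M(y;x)+\xi\|\le\theta\|y-x\|^p.\tag{3}$$
A global minimizer of $m_M(\cdot;x)+h$ exists and satisfies (3) for every $\theta$. We call it an *exact step*.

> **Algorithm 3.1.** Choose $M_{\min},\tilde M>0$, $\theta\ge0$, $u_{\min}\in(0,1]$ and $\nu\in[0,\frac1{p+1})$. Set $M=M_{\min}$ and $\mathcal R_0=f(x_0)$. For $k=0,1,\dots$:
>
> 1. Compute a trial point $y$ at $x_k$, with subgradient $\xi$. Double $M$ and repeat until
> $$f(y)\le\mathcal R_k-\frac{\tilde M}{(p+1)!}\|y-x_k\|^{p+1}-\nu\,\|\nabla F(y)+\xi\|\,\|y-x_k\|.\tag{4}$$
> 2. Set $x_{k+1}=y$, $g_{k+1}=\nabla F(y)+\xi$ and $M_k=M$. Replace $M$ by $\max(M/2,M_{\min})$.
> 3. Choose $u_{k+1}\in[u_{\min},1]$ and set $\mathcal R_{k+1}=(1-u_{k+1})\mathcal R_k+u_{k+1}f(x_{k+1})$.

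For $\nu=0$ this is NHOTA [11], where $M_{\min}$ is called $M_0$. For $\nu>0$ we call it the *safeguarded method*. We write
$$s_k=x_{k+1}-x_k,\qquad\rho_k=1+\sum_{j<k}\|s_j\|.$$
In Sections 4 and 6, $C$ denotes constants that depend only on $p$, $K$ and the parameters of the algorithm.

## 4 Nonconvex complexity analysis

We first estimate the regularization parameter without using compactness.

**Lemma 4.1.** *Under Assumption 1, Algorithm 3.1 is well defined, $f(x_k)\le\mathcal R_k\le f(x_0)$, and*

1. $M_k\le C\omega(2\rho_k)$;
2. $\sum_k\|s_k\|^{p+1}\le C$ *and* $\nu\sum_k\|g_{k+1}\|\|s_k\|\le C$;
3. $S_f(x_{k+1})\le\|g_{k+1}\|\le C\omega(2\rho_{k+1})\|s_k\|^p$.

*Proof.* Normalize $x_0=0$ and $F(0)=h(0)=0$. Suppose that $f(x_k)\le\mathcal R_k\le0$, and put $L=K\omega(2\rho_k)$. Taylor expansion at $0$ gives $\|D^jF(x_k)\|\le CL\rho_k^{p+1-j}$ for $0\le j\le p$.

Let $y$ be a trial point and $d=\|y-x_k\|$. If $d>\rho_k$, then $h(y)\ge-2Kd$, and (3) yields
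$$\frac{Md^{p+1}}{(p+1)!}\le-T_p^F(y;x_k)-h(y)\le CLd^{p+1}.$$
So $d\le\rho_k$ once $M$ exceeds a fixed multiple of $L$. Both points then lie in the ball of radius $2\rho_k$, and (2), (3) give
$$f(y)\le f(x_k)-\frac{M-L}{(p+1)!}d^{p+1},\qquad\|\nabla F(y)+\xi\|\le\frac{M+L+p!\,\theta}{p!}d^p.\tag{5}$$
Thus (4) holds if also $M-L\ge\tilde M+\nu(p+1)(M+L+p!\,\theta)$. Since $\nu(p+1)<1$, every trial with $M\ge CL$ is accepted. The doubling rule and the monotonicity of $\omega(2\rho_k)$ give the first claim.

By (4), $f(x_{k+1})\le\mathcal R_{k+1}\le\mathcal R_k$, which closes the induction. Summing $\mathcal R_k-\mathcal R_{k+1}\ge u_{\min}(\mathcal R_k-f(x_{k+1}))$ and using (4) and $\mathcal R_k\ge-K$ gives the second claim. The third is the gradient bound in (5), taken on the ball of radius $2\rho_{k+1}$. ∎

**Theorem 4.1.** *Let $p\ge1$ and let Assumption 1 hold. Every run of NHOTA satisfies*
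$$N(\varepsilon)\le C\varepsilon^{-1/p}\,\Psi(C/\varepsilon)\qquad(0<\varepsilon\le1).$$
*In particular, $\inf_kS_f(x_k)=0$ if $\int^\infty dr/\omega(r)=\infty$.*

*Proof.* Suppose that $S_f(x_k)>\varepsilon$ for $k\le N$. By Lemma 4.1, all steps have length at most a constant $\bar s$, and
$$\|s_k\|^p\ge\frac{\varepsilon}{C\omega(2r+2\bar s)}\qquad\text{for }r\in[\rho_k,\rho_{k+1}],\ k<N.\tag{6}$$
The interval $[\rho_k,\rho_{k+1}]$ has length $\|s_k\|$. Integrating (6) and summing, we get
$$\varepsilon\int_1^{\rho_N}\frac{dr}{\omega(2r+2\bar s)}\le C\sum_k\|s_k\|^{p+1}\le C.$$
Hence $\bar r=2\rho_N+2\bar s$ satisfies $\Phi(\bar r)\le C/\varepsilon$. Using (6) again,
$$N=\sum_{k<N}\int_{\rho_k}^{\rho_{k+1}}\frac{dr}{\|s_k\|}\le C\varepsilon^{-1/p}\int_0^{\bar r}\omega(r)^{1/p}dr\le C\varepsilon^{-1/p}\Psi(C/\varepsilon).$$
Since $\Psi(\lambda)\ge\lambda$, the same bound holds for $N+1$ with a larger $C$. ∎

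### 4.1 A matching lower bound

The next construction follows the approach of Cartis, Gould and Toint [3]: prescribe the iterates, then interpolate.

**Theorem 4.2.** *Let $p\ge2$. There is $K$, depending only on $p$, $M_{\min}$ and $\tilde M$, with the following property. For every $\omega$ and $\varepsilon\in(0,1]$, the class $\mathcal P(\omega,K)$ contains a univariate $C^\infty$ problem with $h=0$ on which NHOTA, with exact steps and any weights $u_k$, satisfies*
$$N(\varepsilon)\ge\varepsilon^{-1/p}\,\Psi(1/\varepsilon).$$
*In particular, if $\Phi(\infty)\le1/\varepsilon$, then $|f'(x_k)|>\varepsilon$ for all $k$.*

*Proof.* Put $x_0=0$, $s_k=(\varepsilon/\omega(x_k-1))^{1/p}$ and $x_{k+1}=x_k+s_k$. Then $s_{k+1}\le s_k\le1$ and $x_k\to\infty$. Let $N$ be the first index with $\Phi(x_N-2)\ge1/\varepsilon$, or $N=\infty$ if there is none. On $[x_k,x_{k+1}]$ we have $\omega(r-2)\le\omega(x_k-1)$. Therefore
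$$N\ge\varepsilon^{-1/p}\int_0^{x_N}\omega(r-2)^{1/p}dr\ge\varepsilon^{-1/p}\Psi(1/\varepsilon),$$
$$\sum_{k<N}s_k^{p+1}\le\varepsilon\int_0^{x_N}\frac{dr}{\omega(r-2)}\le\varepsilon\Big(3+\frac1\varepsilon\Big)\le4.\tag{7}$$

Set $\gamma=(2+M_{\min}/p!)\varepsilon$ and $H_k=\gamma/s_k-M_{\min}s_k^{p-1}/p!$. Since $s_k^p\le\varepsilon$, we have $0<H_k\le\gamma/s_k$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac13,\frac13)$ and equal to $1$ near $0$. Define the locally finite sum
$$F(x)=\sum_{k<N}\left[\varphi\Big(\frac{x-x_k}{s_k}\Big)\Big(\frac{H_k}2(x-x_k)^2-\gamma(x-x_k)\Big)-\frac{\tilde Ms_k^{p+1}}{(p+1)!}\,\chi\Big(\frac{x-x_k}{s_k}\Big)\right].$$
The $k$-th term varies only on $[x_k-s_k/3,\,x_k+2s_k/3]$, and these intervals have disjoint interiors. On the $k$-th interval, $|F^{(p+1)}(x)|$ is at most a constant multiple of $\gamma s_k^{-p}+\tilde M$, hence of $\omega(x_k-1)\le\omega(|x|)$. By (7), $F\ge-\gamma-4\tilde M/(p+1)!$. The derivatives at $0$ are bounded because $H_0\le\gamma\varepsilon^{-1/p}$. So the problem lies in $\mathcal P(\omega,K)$ for a suitable $K$.

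For $k<N$, the model at $x_k$ with $M=M_{\min}$ is
$$s\mapsto F(x_k)-\gamma s+\frac{H_k}2s^2+\frac{M_{\min}}{(p+1)!}|s|^{p+1}.$$
It is strictly convex with minimizer $s_k$. Moreover, $F(x_{k+1})=F(x_k)-\tilde Ms_k^{p+1}/(p+1)!$, so the step is accepted at once. Thus NHOTA generates $(x_k)_{k\le N}$, and $|F'(x_k)|=\gamma>\varepsilon$ for $k<N$. ∎

**Remark 4.1.** For $p\ge2$, the condition $\int^\infty dr/\omega=\infty$ is therefore necessary and sufficient, and it does not depend on $p$. Take $\omega(r)=(1+r)^a$ for $r\ge0$, and let $\lambda$ be large. Then $\Psi(\lambda)\asymp\lambda^{\frac{p+a}{p(1-a)}}$ if $a<1$, $\Psi(\lambda)\asymp e^{\lambda(p+1)/p}$ if $a=1$, and $\Psi(\lambda)=\infty$ if $a>1$. This gives the first row of the table, for every sufficiently large $K$.

## 5 Polynomial objectives

If $F$ is a polynomial of degree at most $p+2$, then $D^{p+1}F$ is affine and we may take $\omega(r)=1+r$. Theorem 4.1 gives the following.

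**Corollary 5.1.** *If $F$ in (1) is a polynomial of degree at most $p+2$, then NHOTA satisfies $\min_{i\le k}S_f(x_i)=\mathcal O(1/\log k)$.*

The functions in Theorem 4.2 oscillate at every step, so one might expect polynomials to behave much better. We now show that they can also defeat the method.

### 5.1 Quartics and sextics for $p=2$

Let $n\ge5$, $q=n-2$ and $\eta=2^{-q}\le\frac18$. For $x=(t,v_1,\dots,v_q,z)$ and $b\in\{0,1\}$, define
$$P_1=t^b(v_1^2-t),\qquad P_j=v_j^2-tv_{j-1}\quad(2\le j\le q),\qquad P_{q+1}=tz-v_q,$$
$$f(x)=\tfrac12\|P(x)\|^2+\tfrac12z^2,\qquad h=0.$$
We write $f_4$ for the quartic obtained with $b=0$ and $f_6$ for the sextic obtained with $b=1$. Both attain their minimum at the origin. Chains of powers of this kind are a classical source of bad Łojasiewicz exponents; see [10].

The map $P$ vanishes on the curve $v_j=t^{\alpha_j}$, $z=t^{-\eta}$, where $\alpha_j=1-2^{-j}$. Around this curve we take the nonempty open set
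$$U(\bar t)=\{x:\ t>\bar t,\ \ v_1,\dots,v_q>0,\ \ \|P(x)\|<1/t\}.$$
This is a curved valley whose walls steepen as $t$ grows. Each step misses the floor slightly. The error is too small to affect the acceptance test, but it dominates the gradient.

**Lemma 5.1.** *Let $p=2$, and fix $\theta\ge0$ and $0<M_-\le M_+$. Put $\sigma=t^{-1/2-\eta}$. If $\bar t$ is large, then for every $x\in U(\bar t)$, every $M\in[M_-,M_+]$ and every trial point $x+s$:*

1. $x+s\in U(\bar t)$, *and the $t$-component $\tau$ of $s$ satisfies* $\tau\asymp\|s\|\asymp\sigma$;
2. $f(x+s)-T_2^f(x+s;x)=o(\|s\|^3)$;
3. $\|\nabla f(x+s)\|\asymp t^{-4\eta}$ *if $f=f_4$, and* $\|\nabla f(x+s)\|\asymp t^{1/2-2\eta}$ *if $f=f_6$.*

*All estimates are as $t\to\infty$, uniformly in $x$, $M$ and $s$.*

*Proof.* On $U(\bar t)$, induction on $j$ gives $v_j=(1+o(1))t^{\alpha_j}$ and $z=(1+o(1))t^{-\eta}$. Since $0<\eta\le\frac18$,
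$$\sigma^2=o(1/t),\qquad t^{-2}=o(\sigma^3),\qquad 1/t=o(\sigma).$$

*Step 1: scaled displacements.* For any $s=(\tau,s_1,\dots,s_q,s_z)$, put
$$\hat s=(\tau,a_1,\dots,a_q,\zeta),\qquad a_j=ts_j/v_j,\qquad\zeta=ts_z.$$
For large $t$, we have $\|s\|\le\|\hat s\|\le t\|s\|$. Expand $P(x+s)=P+Js+Q(s)+W(s)$ into parts of degree $0$, $1$, $2$ and $3$. With $a_0=0$,
$$(Js)_j=\kappa_j\big(2a_j-a_{j-1}-\tau+o(\|\hat s\|)\big)\quad(j\le q),\qquad(Js)_{q+1}=\zeta+z\tau-\frac{v_q}ta_q.$$
Here $\kappa_1=t^b$ and $\kappa_j=v_j^2/t$ for $j\ge2$, so all $\kappa_j\ge1$. Solving this triangular system gives $\|\hat s\|=\mathcal O(|\tau|+\|Js\|)+o(\|\hat s\|)$. We absorb the last term and use $2\alpha_j=\alpha_{j-1}+1$. For all $s$, this yields
$$\|\hat s\|=\mathcal O(|\tau|+\|Js\|),\qquad a_j=(\alpha_j+o(1))\tau+\mathcal O(\|Js\|).\tag{8}$$
The last row then gives $\zeta=-(\eta+o(1))t^{-\eta}\tau+\mathcal O(\|Js\|)$, that is,
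$$zs_z=-(\eta+o(1))\sigma^2\tau+\mathcal O(t^{-1-\eta}\|Js\|).\tag{9}$$
For $2\le j\le q$, and also for $j=1$ when $b=0$,
$$Q_j=\frac{v_j^2}{t^2}a_j^2-\frac{v_{j-1}}t\,\tau a_{j-1},\tag{10}$$
where the last term is absent for $j=1$. Further, $Q_{q+1}=\tau\zeta/t$. The cubic part $W$ vanishes, except for $W_1$ when $b=1$. In that case
$$Q_1=\frac{v_1^2}t(a_1^2+2\tau a_1)-\tau^2,\qquad W_1=\frac{v_1^2}{t^2}\,\tau a_1^2.\tag{11}$$
In particular, $Q$ and $W$ have bounded coefficients as polynomials in $\hat s$.

*Step 2: the step is short.* Now let $x+s$ be a trial point, and put $\ell=P+Js$. Then
$$T_2^f(x+s;x)=\tfrac12\|\ell\|^2+\langle P,Q(s)\rangle+\tfrac12(z+s_z)^2.\tag{12}$$
We have $\|Js\|\le\|\ell\|+1/t$. By (8), $\langle P,Q(s)\rangle=\mathcal O\big((\|s\|^2+\|\ell\|^2+t^{-2})/t\big)$. Insert this and (9) into the first condition in (3), and absorb the error terms containing $\ell$ by Young's inequality. We obtain
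$$\tfrac14\|\ell\|^2+\tfrac M6\|s\|^3\le(\eta+o(1))\sigma^2\tau+\mathcal O(\|s\|^2/t)+\mathcal O(t^{-2}).\tag{13}$$
Dividing by $\sigma^3$ shows that $\|s\|=\mathcal O(\sigma)$ and $\|\ell\|=\mathcal O(\sigma^{3/2})$. Hence $\|Js\|=o(\sigma)$ and $\|\hat s\|=\mathcal O(\sigma)$.

*Step 3: the step moves forward.* Differentiate (12) in a direction $d$. The second condition in (3) gives
$$|\langle\ell,Jd\rangle+(z+s_z)d_z|\le\big((\theta+M_+/2)\|s\|^2+o(\sigma^2)\big)\|\hat d\|,\tag{14}$$
where $z+s_z=(1+o(1))z$. By (8), the linear map $d\mapsto(d_t,Jd)$ is injective on $\mathbb R^n$, hence bijective. We make two choices of $d$.

- Take $d_t=0$ and $Jd=\ell$. Then (8), (9) and (14) give $\|\ell\|=\mathcal O(\sigma^2+t^{-1-\eta})=o(1/t)$.
- Take $d_t=1$ and $Jd=0$. They give $(\eta+o(1))\sigma^2=\mathcal O(\|s\|^2)$, so $\|s\|\asymp\sigma$.

Now (13) forces $\tau>0$ and $\tau\asymp\sigma$. By (8), $a_j=(\alpha_j+o(1))\tau$.

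*Step 4: the new point.* We have $P(x+s)=\ell+\mathcal O(\sigma^2)=o(1/t)$. The coordinate $t$ increases, and the relative changes of $t$ and the $v_j$ are $o(1)$. This proves the first claim. The second follows from
$$f(x+s)-T_2^f(x+s;x)=\tfrac12\|P(x+s)\|^2-\tfrac12\|\ell\|^2-\langle P,Q(s)\rangle=\mathcal O(t^{-2})=o(\sigma^3).$$

*Step 5: the new gradient.* Both $P$ and $P(x+s)$ are $\mathcal O(1/t)$. Differentiating the difference in Step 4 therefore gives
$$\langle\nabla f(x+s)-\nabla T_2^f(x+s;x),d\rangle=\langle Q(s)+W(s),Jd\rangle+\mathcal O(\sigma/t)\|\hat d\|.$$
By (3), $\nabla T_2^f(x+s;x)=\mathcal O(\sigma^2)$. Since $\|\hat d\|\le t\|d\|$,
$$\nabla f(x+s)=\sum_{j=1}^{q+1}(Q_j+W_j)\nabla P_j(x)+\mathcal O(\sigma).\tag{15}$$
Here $\|\nabla P_1\|\asymp t^{b+1/2}$, and $\|\nabla P_j\|\asymp t$ for $j\ge2$. Because $\alpha_j^2-\alpha_{j-1}=4^{-j}$, formula (10) gives
$$Q_j=(4^{-j}+o(1))\,t^{-2^{1-j}}\tau^2.$$
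Also $Q_{q+1}=\mathcal O(\sigma^2/t)$.

If $b=0$, the term $j=q$ in (15) has norm $\asymp t^{1-2\eta}\sigma^2=t^{-4\eta}$. All other terms are of smaller order, including $\mathcal O(\sigma)$, because $4\eta<\frac12+\eta$.

If $b=1$, then (11) gives $Q_1+W_1=(\frac14+o(1))\tau^2$. The term $j=1$ dominates, with norm $\asymp t^{3/2}\sigma^2=t^{1/2-2\eta}$. ∎

**Theorem 5.1.** *Let $p=2$ and $n\ge5$, and fix any parameters of NHOTA. For each $f\in\{f_4,f_6\}$ there is $\bar t$ such that every run started in $U(\bar t)$ satisfies, for $k\ge1$,*
$$\|\nabla f_4(x_k)\|\asymp k^{-\frac{32}{3\cdot2^n+8}}\qquad\text{or}\qquad\|\nabla f_6(x_k)\|\asymp k^{\frac{2^n-16}{3\cdot2^n+8}},$$
*respectively. The implied constants may depend on $n$, the parameters and $x_0$.*

*Proof.* Apply Lemma 5.1 with $M_-=M_{\min}$ and $M_+=\max(M_{\min},4\tilde M)$. By its second claim and (3), for large $\bar t$ every trial point satisfies $f(x+s)\le f(x)-M\|s\|^3/12$. It is therefore accepted whenever $M\ge2\tilde M$. By induction, $M$ stays in $[M_-,M_+]$ and the iterates stay in $U(\bar t)$.

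The first claim gives $t_{k+1}-t_k\asymp t_k^{-1/2-\eta}$. Hence $t_{k+1}^{3/2+\eta}-t_k^{3/2+\eta}\asymp1$, and $t_k\asymp(k+1)^{2/(3+2\eta)}$. Substituting this into the third claim, with $\eta=2^{2-n}$, finishes the proof. ∎

**Remark 5.1.** For $n=5$ the two orders are $k^{-4/13}$ and $k^{2/13}$, against the bound $\mathcal O(k^{-2/3})$ of [11] under bounded level sets. For quartics, the exponent decreases exponentially with the dimension.

**Remark 5.2.** Nonmonotonicity is not the cause. By the second claim of Lemma 5.1, for large $\bar t$ every trial point $y$ satisfies the test $f(y)\le m_M(y;x)$ of [12]. Moreover, the ratio $(f(x)-f(y))/(f(x)-T_2^f(y;x))$ used in [1] is $1+o(1)$, so every iteration there is very successful. Neither rule increases the regularization parameter. Theorem 5.1 thus holds for cubic regularization with any fixed $M>0$, and for these adaptive rules with any positive lower bound on $M$.

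### 5.2 The degree threshold for every order

**Theorem 5.2.** *For every $p\ge2$ there is a problem (1) on $\mathbb R^3$, with $F$ a polynomial of degree $p+3$ and $h$ semialgebraic, that has the following property. For any parameters with $\theta>0$, some run of NHOTA satisfies $S_f(x_k)\to\infty$.*

*Proof.* Write $x=(t,v,w)$. Let $h(x)=t^{-1/2}$ if $t\ge1$ and $|w|\le1$, and $h(x)=\infty$ otherwise. Put
$$F=\tfrac12t(tv-w^2)^2\quad(p=2),\qquad F=\tfrac12t^4v^2-t^2vw^p\quad(p\ge3).$$
Then $F\ge-\frac12$ on $\operatorname{dom}h$. In both cases $\partial_vF=t^ev-t^2w^p$, with $e=3$ for $p=2$ and $e=4$ otherwise. Define the scales
$$\sigma=t^{-\frac3{2p}},\qquad A=t^{-\frac9{5p}},\qquad B=t^{2-e}A^p,\qquad V=t^{4-e}A^{2p}.$$
As $t\to\infty$, we have $A,B=o(\sigma)$ and $V/A=o(\sigma^p)$. Indeed, $\sigma^p=t^{-3/2}$, while $V/A=t^{-17/10}$ for $p=2$ and $V/A\le t^{-9/5}$ for $p\ge3$.

Consider a point with $t$ large,
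$$|w|=A(t),\qquad|v|\le2^{p+1}B(t),\tag{16}$$
and let $M\in[M_{\min},\max(M_{\min},2\tilde M)]$. We construct a trial point $x^+=x+(\tau,s_v,s_w)$. Take
$$\tau=\Big(\frac{p!}{2M}\Big)^{1/p}\sigma,\qquad w^+=-\operatorname{sign}(w)\,A(t+\tau),$$
and determine $s_v$ from $\partial_vT_p^F(x^+;x)=0$. The left side is the Taylor polynomial of $\partial_vF$ of order $p-1$. Since $\tau/t\to0$, this linear equation for $s_v$ reads
$$t^e\big((1+o(1))v+(1+o(1))s_v\big)=t^2\big((w^+)^p-s_w^p+o(A^p)\big).$$
Thus $v^+=t^{2-e}((w^+)^p-s_w^p)+o(B)$. As $|s_w|=(2+o(1))A$, the point $x^+$ again satisfies (16), and
$$S_f(x^+)\ge|\partial_vF(x^+)|=(2^p+o(1))\,t^2A^p=(2^p+o(1))\,t^{1/5}.\tag{17}$$

It remains to check (3) and (4). As polynomials in $(\tau/t,s_v/B,s_w/A)$, both $F(x+s)$ and $T_p^F(x+s;x)$ have coefficients $\mathcal O(V)$. So $F(x)$, $F(x^+)$ and $T_p^F(x^+;x)$ are $o(\sigma^{p+1})$. The derivatives of $T_p^F$ in $t$ and $w$ are $\mathcal O(V/A)=o(\sigma^p)$. Also, $\|s\|=(1+o(1))\tau$ and $M\tau^p/p!=\frac12t^{-3/2}$. Consequently,
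$$\nabla m_M(x^+;x)+\nabla h(x^+)=o(\|s\|^p),\qquad h(x^+)-h(x)=-\Big(\frac M{p!}+o(1)\Big)\|s\|^{p+1}.$$
For large $t$, (3) therefore holds, and so does (4) whenever $M\ge\tilde M$. Hence $M$ stays in the stated interval.

Starting from (16) with $t_0$ large, we obtain a run with $t_{k+1}-t_k\asymp t_k^{-3/(2p)}$. Then $t_k\to\infty$, and (17) proves the claim. ∎

## 6 Optimal complexity with a safeguard

In the examples above, the iterates travel a long way for a small decrease in $f$. The last term in (4) prevents this. Acceptance tests involving the gradient at the trial point appear in [4, 6]. The argument that confines the iterates to a ball of radius $\mathcal O(1/\varepsilon)$ is the one used in [16] for first-order methods.

**Theorem 6.1.** *Let $p\ge1$, $0<\nu<\frac1{p+1}$, and let Assumption 1 hold. For $\varepsilon\in(0,1]$, the safeguarded method finds a point with $S_f\le\varepsilon$ after at most*
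$$C\,\omega(C/\varepsilon)^{1/p}\,\varepsilon^{-\frac{p+1}p}$$
*trial points.*

*Proof.* Suppose that $\|g_k\|>\varepsilon$ for $1\le k\le N$. The second claim of Lemma 4.1 gives $\rho_N\le C/\varepsilon$. The third then gives $\|s_k\|^p\ge\varepsilon/(C\omega(C/\varepsilon))$ for $k<N$. Since the step lengths sum to less than $\rho_N$, the number $N$ obeys the stated bound. The first $N+1$ iterations use at most $2(N+1)+\log_2(M_N/M_{\min})$ trial points, and $M_N\le C\omega(C/\varepsilon)$. ∎

For the lower bound, we add to the instance of [2] a coordinate that forces a long journey before the hard part begins. A similar device has, to our recollection, been used in stochastic lower bounds with distance-dependent variance.

**Theorem 6.2.** *For every $p\ge1$ there is $K$ with the following property. For every $\omega$, every $\varepsilon\in(0,\frac12]$ and every deterministic algorithm that queries values and derivatives of all orders, $\mathcal P(\omega,K)$ contains a $C^\infty$ problem with $h=0$, in some dimension, on which $\|\nabla f\|>\varepsilon$ at the first*
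$$N=\Big\lfloor\omega(1/\varepsilon)^{1/p}\,(2\varepsilon)^{-\frac{p+1}p}\Big\rfloor$$
*query points.*

*Proof.* Put $L=\omega(1/\varepsilon)$ and $\lambda=(2\varepsilon/L)^{1/p}\le1$. Then $NL\lambda^{p+1}\le1$ and $N\le L\varepsilon^{-2}$. Fix a smooth $\psi$ that equals $-2r$ for $r\le2$ and is constant for $r\ge3$. Given a smooth function $G$, define
$$G_\varepsilon(z)=L\lambda^{p+1}\big(G(z/\lambda)-12N\big),\qquad F(t,z)=\psi(\varepsilon t)+\chi(\varepsilon t-1)\,G_\varepsilon(z),\qquad x_0=0.$$
A query to $F$ at $(t,z)$ can be answered by one query to $G$ at $z/\lambda$. The given algorithm thus induces a deterministic algorithm for $G$, and we choose $G$ for it by Lemma 2.1. Then
$$-24\le G_\varepsilon\le0,\qquad\|\nabla G_\varepsilon\|\le46\varepsilon\sqrt N\le46L,\qquad\|D^jG_\varepsilon\|\le c_jL\quad(2\le j\le p+1).$$

For $t\le1/\varepsilon$ we have $F=\psi(\varepsilon t)$. For $t>1/\varepsilon$, Leibniz's rule bounds $\|D^{p+1}F\|$ by a constant times $L$, and $L\le\omega(\|(t,z)\|)$. Since $F\ge\min\psi-24$, the problem lies in $\mathcal P(\omega,K)$ with $K$ depending only on $p$.

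Consider one of the first $N$ queries. If $\varepsilon t\le2$, then $\partial_tF\le-2\varepsilon$, because $\chi'\ge0$ and $G_\varepsilon\le0$. Otherwise, $\|\nabla_zF\|=2\varepsilon\|\nabla G(z/\lambda)\|>2\varepsilon$. ∎

**Remark 6.1.** Theorems 6.1 and 6.2 give the second row of the table. If $F$ is a polynomial of degree $d\ge p+1$, the safeguarded method needs $\mathcal O(\varepsilon^{-d/p})$ trial points. For $p=2$ this is $\mathcal O(\varepsilon^{-2})$ on $f_4$, where NHOTA started in $U(\bar t)$ needs $\Theta(\varepsilon^{-(3\cdot2^n+8)/32})$ iterations. It is $\mathcal O(\varepsilon^{-3})$ on $f_6$, where NHOTA fails.

## 7 Conclusion

For $p\ge2$, the bounded level set in the nonconvex analysis of NHOTA cannot simply be dropped. Without it, finding approximate stationary points is guaranteed exactly when $\int^\infty dr/\omega=\infty$. For $p=2$, the classical rate is already lost on quartics. One extra term in the acceptance test restores the guarantee for every $\omega$, with optimal deterministic complexity.

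Three questions remain open. We do not know whether a single polynomial of degree $p+2$ can force a rate slower than every power of $k$. Theorem 5.2 uses inexact steps and a nonzero $h$, and we have not settled degree $p+3$ for exact steps. Finally, our lower bounds specific to NHOTA do not cover $p=1$.

## References

1. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 359–368 (2017).
2. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 71–120 (2020).
3. C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2833–2852 (2010).
4. C. Cartis, N. I. M. Gould, Ph. L. Toint. Universal regularization methods: varying the power, the smoothness and the accuracy. *SIAM J. Optim.* 29, 595–615 (2019).
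5. A. De Marchi. Proximal gradient methods beyond monotony. arXiv:2211.04827.
6. G. N. Grapiglia, Yu. Nesterov. Tensor methods for minimizing convex functions with Hölder continuous higher-order derivatives. *SIAM J. Optim.* 30, 2750–2779 (2020).
7. S. Jerad. Fast adaptive tensor methods under local smoothness. arXiv:2606.30225.
8. C. Kanzow, L. Lehmann. Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption. arXiv:2411.12376.
9. C. Kanzow, P. Mehlitz. Convergence properties of monotone and nonmonotone proximal gradient methods revisited. arXiv:2112.01798.
10. J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 213–221 (1999).
11. Y. Nabou. Nonmonotone higher-order Taylor approximation methods for composite problems. arXiv:2503.01182.
12. Yu. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 177–205 (2006).
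13. E. Obzherin, A. Gasnikov, D. Kamzolov. Regime-adaptive tensor methods under gradient-dependent higher-order smoothness. arXiv:2612.45170.
14. C. Varner, V. Patel. The challenges of optimization for data science. arXiv:2404.09810.
15. H. Zhang, W. W. Hager. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.* 14, 1043–1056 (2004).
16. J. Zhang, M. Hong. First-order algorithms without Lipschitz gradient: a sequential local optimization approach. arXiv:2010.03194.
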